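\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\ip}[2]{(#1\mid #2)}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\ve}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\wws}{weak$\times$weak$^*$}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator{\enl}{enl}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
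\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Non-Enlargeable Monotone Operators\\ and Quasi-Reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borwein, Burachik and Yao proved that a maximally monotone linear relation $A$ on a Banach space $X$ is non-enlargeable exactly when $\gra(-A^*)\cap(X\times X^*)\subseteq\gra A$, provided that $\gra A$ is \wws\ closed. We show that the closedness hypothesis can be omitted if and only if $X$ is quasi-reflexive. The quasi-reflexive spaces are also precisely those in which Svaiter's description of non-enlargeable operators is valid. Every other separable space carries a non-enlargeable linear relation whose graph is \wws\ dense in $X\times X^*$. We also give a characterization of non-enlargeability, by means of an auxiliary Hilbert space, which holds in every Banach space with no hypothesis on the graph.
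\end{abstract}

\section{Introduction}

The $\ve$-enlargement of a monotone operator consists of the pairs which violate the monotonicity inequality by at most $\ve$. It plays for monotone operators the role that the $\ve$-subdifferential plays for convex functions, and it can be read off from the Fitzpatrick function \cite{Fitz}; see \cite{BIbook} for an account. Some operators coincide with all of their enlargements. These \emph{non-enlargeable} operators also appear as the exceptional case in the study of unique extensions to the bidual \cite{MAS}. The weaker property of having only one convex representation is studied in \cite{AD}.

Burachik and Iusem \cite{BI} investigated non-enlargeable operators on reflexive spaces when the domain has an interior point. Svaiter \cite[Theorem~2.4]{Sv} removed the condition on the domain. He showed that in a reflexive space a maximally monotone operator is non-enlargeable if and only if its graph is a translate of the orthogonal of a skew subspace. For a general Banach space $X$, Borwein, Burachik and Yao \cite[Theorem~4.1]{BBY} proved that a maximally monotone linear relation $A$ \emph{with \wws\ closed graph} is non-enlargeable if and only if
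\begin{equation}\label{e:crit}
\gra(-A^*)\cap(X\times X^*)\subseteq\gra A.
\end{equation}
This leaves open whether the closedness hypothesis is needed, and whether there are non-enlargeable operators which do not satisfy it.

Our main aim is to settle both questions in every Banach space. The answer is given in Theorem~\ref{t:main}: \emph{the hypothesis can be omitted if and only if every non-enlargeable operator on $X$ satisfies it, and this happens if and only if $\dim(X^{**}/X)<\infty$.} The positive half follows from a result on individual operators (Theorem~\ref{t:pos}), in which \wws\ closedness is replaced by norm closedness of $X+\dom A^*$. That result needs no maximality, and it also computes the number of dimensions which the enlargements add to the graph. For the negative half we construct, whenever $\dim(X^{**}/X)=\infty$, maximally monotone linear relations which satisfy \eqref{e:crit}, whose graphs are not \wws\ closed, and for which this number takes any prescribed value (Theorem~\ref{t:neg}).

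Our second aim is to find a criterion which remains valid in all spaces. Theorem~\ref{t:char} shows that \eqref{e:crit} becomes necessary and sufficient once a Hilbert space coordinate is attached to the graph. This characterization is elementary, but it contains the theorem of Borwein, Burachik and Yao, and our constructions rest on it.

Several ingredients come from earlier work. The triangular pattern in Section~\ref{s:neg} is that of Gossez's operator, as used on $c_0$ by Bueno and Svaiter \cite{BS} and in greater generality by Bauschke, Borwein, Wang and Yao \cite{BBWY2}. Yang \cite{Yang} uses countably many such triangular blocks on $c_0$, together with an auxiliary Hilbert space, in a counterexample to the sum conjecture. To place infinitely many blocks in an arbitrary non-quasi-reflexive space, we adapt the basic sequences of Davis and Johnson \cite{DJ}.

\section{Technical Preliminaries}

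All spaces are real, and $\NN:=\{1,2,\dots\}$. We denote by $X$ a Banach space, regarded as a subspace of $X^{**}$. It is \emph{quasi-reflexive} if $\dim(X^{**}/X)<\infty$. Dimensions take values in $\{0,1,\dots,\infty\}$. The annihilator in $X^*$ of $Y\subseteq X$ is $Y^\perp$. Inner products are written $\ip{\cdot}{\cdot}$, and $e_k$ is the $k$th unit sequence.

Put $Z:=X\times X^*$, with $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, set
\[
q(z):=\scal{x}{x^*},\qquad z\cdot w:=\scal{x}{y^*}+\scal{y}{x^*}.
\]
As in \cite{Sv}, the \emph{orthogonal} of $M\subseteq Z$ is
\[
M^\vdash:=\{z\in Z\mid z\cdot w=0,\ \forall w\in M\}.
\]
If $M$ is a subspace, then $M^{\vdash\vdash}$ is its \wws\ closure, by the bipolar theorem. A subspace $M$ is \emph{skew} if $q$ vanishes on it, or equivalently if $M\subseteq M^\vdash$.

Let $A\colon X\To X^*$ have nonempty graph $G:=\gra A$. Then $A$ is \emph{monotone} if $q(a-b)\geq0$ for all $a,b\in G$. It is \emph{strictly monotone} if, in addition, the inequality is strict whenever $a$ and $b$ have different first coordinates. For monotone $A$ and $\ve\geq0$, the \emph{Fitzpatrick function} $F_A$ and the \emph{enlargement} $A_\ve$ are given by
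\begin{align*}
F_A(z)&:=\sup_{a\in G}\big(z\cdot a-q(a)\big),\\
\gra A_\ve&:=\{z\mid q(z-a)\geq-\ve,\ \forall a\in G\}=\{z\mid F_A(z)\leq q(z)+\ve\}.
\end{align*}
Thus $G\subseteq\gra A_0$, with equality if and only if $A$ is \emph{maximally monotone}. In that case $G$ is norm closed. We call $A$ \emph{non-enlargeable} if $A_\ve=A$ for all $\ve\geq0$. Since $\dom F_A=\bigcup_{\ve\geq0}\gra A_\ve$, this means that $\dom F_A=G$. The property implies maximality, and it is preserved by translations of the graph.

Suppose now that $A$ is a \emph{linear relation}, that is, $G$ is a subspace. Its \emph{adjoint} is defined by
\[
\gra A^*:=\{(x^{**},x^*)\in X^{**}\times X^*\mid \scal{y^*}{x^{**}}=\scal{y}{x^*},\ \forall(y,y^*)\in G\}.
\]
Hence $G^\vdash=\gra(-A^*)\cap Z$, and \eqref{e:crit} reads $G^\vdash\subseteq G$.

A \emph{factorization} of $A$ is a linear map $J$ from $G$ into a Hilbert space $H$ such that
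\[
\ip{Ja}{Jb}=a\cdot b,\quad\forall a,b\in G.
\]
Its graph $\Lambda:=\{(a,Ja)\mid a\in G\}\subseteq Z\times H$ is a \emph{lift} of $A$. We call $J$ and $\Lambda$ \emph{minimal} if $\ran J$ is dense in $H$. Every monotone linear relation has a minimal factorization: the form $a\cdot b$ is positive semidefinite on $G$, so we may divide by its null space and complete. Every factorization satisfies
\begin{equation}\label{e:ker}
\|Ja\|^2=2q(a)\leq\|a\|^2\quad\text{and}\quad\ker J=G\cap G^\vdash.
\end{equation}

On $Z\times H$ we use the quadratic form and the associated bilinear form
\[
Q(z,h):=q(z)-\half\|h\|^2,\qquad[(z,h),(w,k)]:=z\cdot w-\ip{h}{k}.
\]
Orthogonals with respect to $[\cdot,\cdot]$ are again marked by $\vdash$, and $P_Z$ is the projection $(z,h)\mapsto z$. By polarization, a subspace $\Lambda\subseteq Z\times H$ satisfies $\Lambda\subseteq\Lambda^\vdash$ if and only if $Q$ vanishes on it. Such a subspace contains no vector $(0,h)$ with $h\neq0$. It is therefore a lift of the monotone linear relation with graph $G=P_Z\Lambda$, and
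\begin{equation}\label{e:slice}
G^\vdash=\{z\in Z\mid(z,0)\in\Lambda^\vdash\}.
\end{equation}
Finally, $\Lambda$ is \emph{Lagrangian} if $\Lambda^\vdash=\Lambda$.

\section{Auxiliary results}

We first record the known results on which we rely.

\begin{fact}\label{f:affine}
\emph{(See \cite[Theorem~4.2]{BWY} or \cite{MAS}.)}
If the graph of a maximally monotone operator is convex, then it is affine.
\end{fact}

\begin{fact}[Local reflexivity]\label{f:plr}
\emph{(See \cite{LR,JRZ}.)}
Let $D\subseteq X^{**}$ and $M\subseteq X^*$ be finite-dimensional subspaces. There is a linear map $T\colon D\to X$ with $\|T\|\leq2$ which is the identity on $D\cap X$ and is such that $T\xi$ and $\xi$ agree on $M$ for every $\xi\in D$.
\end{fact}

\begin{fact}[Rosenthal]\label{f:ros}
\emph{(See \cite{Ros}.)}
If $X$ has no subspace isomorphic to $\ell^1$, then every bounded sequence in $X$ has a weakly Cauchy subsequence.
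\end{fact}

\begin{fact}[Banach--Mazur]\label{f:bm}
\emph{(See \cite[Section~2.3]{AK}.)}
Every separable Banach space is the image of $\ell^1$ under a bounded linear map.
\end{fact}

Our first lemma expresses the enlargements in terms of a lift. Its proof uses the discriminant argument of Phelps and Simons \cite{PS}; see also \cite[Fact~2.6]{BBWY2}, and \cite{VZ} for Fitzpatrick functions of linear subspaces.

\begin{lemma}\label{l:fitz}
Let $\Lambda\subseteq Z\times H$ be a lift of a monotone linear relation $A$. Then, with $\min\varnothing:=+\infty$,
\[
F_A(z)=\min\{\half\|h\|^2\mid(z,h)\in\Lambda^\vdash\},\quad\forall z\in Z.
\]
Consequently $\dom F_A=P_Z(\Lambda^\vdash)$ and
\begin{equation}\label{e:enl}
\gra A_\ve=P_Z\{u\in\Lambda^\vdash\mid Q(u)\geq-\ve\},\quad\forall\ve\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Write $G=\gra A$ and $\Lambda=\gra J$. If $(z,h)\in\Lambda^\vdash$, then for all $a\in G$,
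\[
z\cdot a-q(a)=\ip{h}{Ja}-\half\|Ja\|^2\leq\half\|h\|^2.
\]
Conversely, suppose that $c:=F_A(z)$ is finite. For $a\in G$ we have $t\,z\cdot a-\half t^2\|Ja\|^2\leq c$ for all $t\in\RR$. Hence $c\geq0$ and $|z\cdot a|\leq\sqrt{2c}\,\|Ja\|$. Thus $Ja\mapsto z\cdot a$ is a well-defined functional on $\ran J$ of norm at most $\sqrt{2c}$. The Riesz theorem gives $h\in H$ with $(z,h)\in\Lambda^\vdash$ and $\half\|h\|^2\leq c$.
\end{proof}

Maximal monotonicity is known to pass from subspaces and from quotients to the whole space; see \cite[Theorem~2.17]{BBWY2} and \cite[Theorem~2]{Yang}. We need the corresponding statement for orthogonals and enlargements.

Let $Y$ be a closed subspace of $X$, and let $\pi$ be a bounded linear map of $Y$ onto a Banach space $E$. Put $W:=Y\times(\ker\pi)^\perp\subseteq Z$. For $(x,x^*)\in W$, the open mapping theorem gives a unique $v^*\in E^*$ with $x^*|_Y=v^*\circ\pi$. We set $\tau(x,x^*):=(\pi x,v^*)$. For a subspace $\Lambda\subseteq E\times E^*\times H$, define
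\[
\Lambda^\uparrow:=\{(z,h)\in W\times H\mid(\tau z,h)\in\Lambda\}.
\]

\begin{lemma}[Transfer]\label{l:transfer}
In this situation $(\Lambda^\uparrow)^\vdash=(\Lambda^\vdash)^\uparrow$. Moreover, if $B$ is a monotone linear relation on $E$ and $\gra A:=\tau^{-1}(\gra B)$, then $A$ is a monotone linear relation on $X$, and
\[
(\gra A)^\vdash=\tau^{-1}\big((\gra B)^\vdash\big),\qquad\gra A_\ve=\tau^{-1}(\gra B_\ve),\quad\forall\ve\geq0.
\]
\end{lemma}

\begin{proof}
The linear map $\tau\colon W\to E\times E^*$ preserves $q$, and it is onto by the Hahn--Banach theorem. Its kernel is $\ker\pi\times Y^\perp$, whose orthogonal is $W$. Since $\Lambda^\uparrow$ contains $\ker\tau\times\{0\}$, its orthogonal lies in $W\times H$. As $\tau$ is onto, a vector $(z,h)\in W\times H$ is orthogonal to $\Lambda^\uparrow$ if and only if $(\tau z,h)$ is orthogonal to $\Lambda$. This proves the first identity. The formula for $(\gra A)^\vdash$ is the case $H=\{0\}$. If $\Lambda$ is a lift of $B$, then $\Lambda^\uparrow$ is a lift of $A$, and \eqref{e:enl} gives the last formula.
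\end{proof}

The next maps are versions of the Eichler transformations from the theory of quadratic forms. We identify $H$ with its dual.

\begin{lemma}\label{l:shear}
Let $R\colon H\to X$ and $S\colon X\to H$ be bounded and linear. Then
\begin{align*}
U_R(x,x^*,h)&:=\big(x+R(h+\half R^*x^*),\ x^*,\ h+R^*x^*\big),\\
V_S(x,x^*,h)&:=\big(x,\ x^*+S^*(h+\half Sx),\ h+Sx\big)
\end{align*}
define linear bijections of $Z\times H$ which preserve $Q$. They therefore commute with taking orthogonals, and map Lagrangian subspaces to Lagrangian subspaces.
\end{lemma}

\begin{proof}
The inverses are $U_{-R}$ and $V_{-S}$. The map $U_R$ adds $\ip{h+\half R^*x^*}{R^*x^*}$ both to $\scal{x}{x^*}$ and to $\half\|h\|^2$. The map $V_S$ adds $\ip{h+\half Sx}{Sx}$ to both.
\end{proof}

\section{Non-enlargeable operators in a general Banach space}

We start with a characterization that has no topological hypothesis. In finite dimensions, a related description of maximally monotone subspaces through Dirac structures with resistive variables is familiar in systems theory \cite{SM}.

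\begin{theorem}\label{t:char}
Let $A\colon X\To X^*$ be monotone, let $z_0\in\gra A$, and put $G:=\gra A-z_0$. The following are equivalent.
\begin{enumerate}
\item $A$ is non-enlargeable.
\item $G$ is a subspace, and its minimal lift $\Lambda$ satisfies $\Lambda^\vdash\subseteq\Lambda$.
\item $G=P_Z\Lambda$ for some Hilbert space $H$ and some Lagrangian subspace $\Lambda\subseteq Z\times H$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $z_0=0$.

``(i)$\Rightarrow$(ii)'': The set $G=\dom F_A$ is convex, so it is a subspace by Fact~\ref{f:affine}. Let $\Lambda=\gra J$ be a minimal lift and let $(z,h)\in\Lambda^\vdash$. By Lemma~\ref{l:fitz}, $z\in\dom F_A=G$. Then $\ip{h}{Ja}=z\cdot a=\ip{Jz}{Ja}$ for all $a\in G$, and minimality gives $h=Jz$.

``(ii)$\Rightarrow$(iii)'': Every lift satisfies $\Lambda\subseteq\Lambda^\vdash$.

``(iii)$\Rightarrow$(i)'': The subspace $\Lambda$ is a lift of $A$, so Lemma~\ref{l:fitz} gives $\dom F_A=P_Z(\Lambda^\vdash)=G$.
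\end{proof}

Let $A$ be a monotone linear relation with graph $G$. By Lemma~\ref{l:fitz} and \eqref{e:slice}, $\dom F_A$ is a subspace containing $G+G^\vdash$. We set
\[
\defi A:=\dim\big((G+G^\vdash)/G\big),\qquad\enl A:=\dim(\dom F_A/G).
\]
Then $\defi A\leq\enl A$. Condition \eqref{e:crit} says that $\defi A=0$, and non-enlargeability says that $\enl A=0$. The next statement thus contains the criterion of \cite[Theorem~4.1]{BBY}.

\begin{corollary}\label{c:closed}
If $A$ is a monotone linear relation whose graph $G$ is \wws\ closed, then $\defi A=\enl A$.
\end{corollary}

\begin{proof}
We may assume that $\defi A<\infty$. Then $G+G^\vdash$ is \wws\ closed. Its orthogonal is $G^\vdash\cap G=\ker J$, where $J$ is any factorization. By Lemma~\ref{l:fitz}, $\dom F_A\subseteq(\ker J)^\vdash=G+G^\vdash$.
\end{proof}

We now reach the same conclusion from hypotheses which involve only norm topologies.

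\begin{theorem}\label{t:pos}
Let $A\colon X\To X^*$ be a monotone linear relation with norm closed graph $G$, and suppose that $X+\dom A^*$ is norm closed in $X^{**}$. Then the following hold.
\begin{enumerate}
\item If $G+G^\vdash$ is norm closed, then the minimal factorization of $A$ is onto, and
\[
\gra A_\ve=G+\{w\in G^\vdash\mid q(w)\geq-\ve\},\quad\forall\ve\geq0.
\]
\item $\defi A=\enl A$. In particular, $A$ is non-enlargeable if and only if \eqref{e:crit} holds.
\item If $A$ is non-enlargeable, then $G$ is \wws\ closed.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J\colon G\to H$ be minimal, with graph $\Lambda$.

(i): We use the following consequence of the open mapping theorem. If $T$ is a bounded linear surjection between Banach spaces, and $M$ is a subspace such that $M+\ker T$ is closed, then $T(M)$ is closed.

Define $\rho\colon X^{**}\times X^*\to G^*$ by
\[
\rho(x^{**},x^*)(y,y^*):=\scal{y^*}{x^{**}}+\scal{y}{x^*}.
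\]
This map is bounded, it is onto by the Hahn--Banach theorem, and its kernel is $\gra(-A^*)$. Since $Z+\ker\rho=(X+\dom A^*)\times X^*$ is closed, $\rho(Z)$ is closed. Now $\rho|_Z\colon Z\to\rho(Z)$ is a surjection between Banach spaces with kernel $G^\vdash$. Since $G+G^\vdash$ is closed, $\rho(G)$ is closed.

The kernel of $\rho|_G$ is $\ker J$. For $a,b\in G$, \eqref{e:ker} gives $|(\rho a)(b)|=|\ip{Ja}{Jb}|\leq\|Ja\|\,\|b\|$. Applying the open mapping theorem to $\rho|_G\colon G\to\rho(G)$, we find $c>0$ such that
\[
\dist(a,\ker J)\leq c\,\|\rho a\|\leq c\,\|Ja\|,\quad\forall a\in G.
\]
Hence the bounded operator $J$ has closed range, and so $\ran J=H$.

Let $(z,h)\in\Lambda^\vdash$ and write $h=Ja$. Then $z-a\in G^\vdash$ by \eqref{e:slice}. Thus $\Lambda^\vdash=\Lambda+(G^\vdash\times\{0\})$. Since $Q(a+w,Ja)=q(w)$ for $a\in G$ and $w\in G^\vdash$, the formula follows from \eqref{e:enl}.

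(ii): If $\defi A=\infty$, there is nothing to prove. Otherwise $G+G^\vdash$ is norm closed, and (i) gives $\dom F_A=G+G^\vdash$.

(iii): Here $G^\vdash\subseteq G$, so $\ker J=G^\vdash$, and $J$ is onto by (i). Let $z\in G^{\vdash\vdash}$. The bounded functional $a\mapsto z\cdot a$ on $G$ vanishes on $\ker J$. Since $J$ induces an isomorphism of $G/\ker J$ onto $H$, there is $h\in H$ with $z\cdot a=\ip{h}{Ja}$ for all $a\in G$. By Lemma~\ref{l:fitz}, $z\in\dom F_A=G$.
\end{proof}

\begin{corollary}\label{c:qr}
Let $X$ be quasi-reflexive, let $A\colon X\To X^*$ be maximally monotone, and put $G:=\gra A-z_0$, where $z_0\in\gra A$. Then $A$ is non-enlargeable if and only if $G$ is convex and $G^\vdash\subseteq G$. In this case $\gra A$ is \wws\ closed.
\end{corollary}

\begin{proof}
Under either condition, $G$ is a norm closed subspace by Fact~\ref{f:affine}. Every subspace of $X^{**}$ containing $X$ is the sum of $X$ and a finite-dimensional space, and hence is closed. Now apply Theorem~\ref{t:pos}.
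\end{proof}

\section{Spaces which are not quasi-reflexive}\label{s:neg}

In the setting of Theorem~\ref{t:pos}, the minimal factorization of a non-enlargeable linear relation is onto. We first show that this fails in every non-quasi-reflexive space. We then use the vectors missing from the range to deform the relation by Lemma~\ref{l:shear}.

The following lemma is a variant of the construction of Davis and Johnson \cite{DJ}. We prove it in the form that we need.

\begin{lemma}\label{l:array}
Suppose that $X$ is not quasi-reflexive. Then there are vectors $s_{k,n}\in X$ $(k\geq1,\ n\geq0)$ with closed span $X_0$, functionals $f_{k,n}\in X_0^*$ $(n\geq k\geq1)$, and operators $P_n\colon X_0\to X_0$ $(n\geq1)$ with the following properties.
\begin{enumerate}
\item $\|s_{k,n}\|\leq2^{-k}$, and $s_{k,n}=0$ for $n<k$.
\item $P_ns_{k,m}=s_{k,\min\{m,n\}}$, $\|P_n\|\leq4$, and $P_ny\to y$ for all $y\in X_0$.
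\item $\scal{s_{l,m}}{f_{k,n}}$ equals $1$ if $l=k$ and $m\geq n$, and equals $0$ otherwise.
\item $\lim_{n}\scal{y}{f_{k,n}}=0$ for all $k\geq1$ and $y\in X_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct increasing sequences of finite-dimensional subspaces $E_n\subseteq X$ and $M_n\subseteq X^*$, starting from $E_0=\{0\}$ and $M_0=\{0\}$. At the same time we choose $\xi_n\in X^{**}$ and $\varphi_n\in X^{***}$ such that $\varphi_k|_X=0$ and $\varphi_k(\xi_l)=\delta_{kl}$.

At step $n$, the elements of $X^{**}$ which vanish on $M_{n-1}$ and are annihilated by $\varphi_1,\dots,\varphi_{n-1}$ form a subspace of finite codimension. It is not contained in $X$, so it contains some $\xi_n\notin X$ with $\|\xi_n\|\leq2^{-n-1}$. Applying $\varphi_1,\dots,\varphi_{n-1}$ shows that $\xi_n$ lies outside the closed subspace $X+\spa\{\xi_1,\dots,\xi_{n-1}\}$. Choose $\varphi_n$ vanishing on this subspace, with $\varphi_n(\xi_n)=1$.

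Put $D_n:=E_{n-1}+\spa\{\xi_1,\dots,\xi_n\}$. By compactness of the unit sphere of $D_n$, there is a finite-dimensional $M_n\supseteq M_{n-1}$ such that
\begin{equation}\label{e:norming}
\|\xi\|\leq2\,\|\xi|_{M_n}\|,\quad\forall\xi\in D_n.
\end{equation}
Let $T_n\colon D_n\to X$ be given by Fact~\ref{f:plr} for $D_n$ and $M_n$. Set $E_n:=T_n(D_n)\supseteq E_{n-1}$ and $s_{k,n}:=T_n\xi_k$ for $k\leq n$. This completes the step. With $s_{k,n}:=0$ for $n<k$, we have (i).

By \eqref{e:norming}, $T_n$ is injective. It fixes $E_{n-1}$, so $s_{1,n},\dots,s_{n,n}$ are linearly independent modulo $E_{n-1}$. The vectors $s_{k,m}$ with $k\leq m$ therefore form a Hamel basis of $E_\infty:=\bigcup_mE_m$, and the formula in (ii) defines a linear map $P_n\colon E_\infty\to E_n$.

We claim that $P_ny$ and $y$ agree on $M_n$ for every $y\in E_\infty$. It is enough to consider $y=s_{k,m}$ with $m>n$ and $m\geq k$. This vector agrees with $\xi_k$ on $M_m\supseteq M_n$. If $k\leq n$, then $\xi_k$ agrees with $s_{k,n}$ on $M_n$. If $k>n$, then $s_{k,n}=0$ and $\xi_k$ vanishes on $M_{k-1}\supseteq M_n$. This proves the claim.

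It follows that $T_n^{-1}P_ny$ agrees with $y$ on $M_n$, and \eqref{e:norming} yields
\[
\|T_n^{-1}P_ny\|\leq2\|y\|,\qquad\|P_ny\|\leq4\|y\|.
\]
Thus $P_n$ extends to $X_0$ with the same bounds. We have $P_ny\to y$ on $E_\infty$, and hence on $X_0$. This gives (ii).

For $n\geq k$, put $f_{k,n}:=\varphi_k\circ T_n^{-1}\circ P_n$, so that $\|f_{k,n}\|\leq2\|\varphi_k\|$. If $m<n$, then $T_n^{-1}P_ns_{l,m}=s_{l,m}\in X$, which $\varphi_k$ annihilates. If $m\geq n$, then $T_n^{-1}P_ns_{l,m}$ is $\xi_l$ for $l\leq n$, and is $0$ for $l>n$. This gives (iii). Finally, (iv) holds on $E_\infty$ by (iii), and extends to $X_0$ because $\sup_n\|f_{k,n}\|<\infty$.
\end{proof}

\begin{proposition}\label{p:l1}
Suppose that $X$ is not quasi-reflexive. Then there are a separable closed subspace $Y_0\subseteq X$, a bounded linear map of $Y_0$ onto an infinite-dimensional Banach space $E$, and a Lagrangian subspace $\Lambda$ of $E\times E^*\times\ell^2$ such that
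\[
\Lambda\subseteq E\times E^*\times\ell^1.
\]
\end{proposition}

\begin{proof}
\emph{Case 1}: $X$ has no subspace isomorphic to $\ell^1$.

Take the objects of Lemma~\ref{l:array}. By Fact~\ref{f:ros} and a diagonal argument, there is an infinite set $I\subseteq\NN$ such that $(s_{k,n})_{n\in I}$ is weakly Cauchy for every $k$. Let $E=Y_0$ be the closed span of $\{s_{k,n}\mid k\in\NN,\ n\in I\}$. It is infinite-dimensional by Lemma~\ref{l:array}(iii). We regard the $f_{k,n}$ as elements of $E^*$.

For $n\in I$, let $n^-$ be the predecessor of $n$ in $I\cup\{0\}$. Put $I_k:=\{n\in I\mid n\geq k\}$, and note that $s_{k,n^-}=0$ when $n=\min I_k$. For $N\in I$ we have
\begin{equation}\label{e:expand}
P_Ny=\sum_{k=1}^N\ \sum_{n\in I_k,\,n\leq N}\scal{y}{f_{k,n}}\,(s_{k,n}-s_{k,n^-}),\quad\forall y\in E.
\end{equation}
Indeed, for $y=s_{l,m}$ with $m\in I$, the right side telescopes to $s_{l,\min\{m,N\}}$, and both sides are linear and continuous in $y$.

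For $k\in\NN$ and $n\in I_k$, define
\[
a_{k,n}:=\big(\half(s_{k,n}+s_{k,n^-}),\ f_{k,n}\big)\in E\times E^*.
\]
Let $m\in I_l$. By Lemma~\ref{l:array}(iii), the number $\scal{\half(s_{l,m}+s_{l,m^-})}{f_{k,n}}$ is $\delta_{kl}$, $\half\delta_{kl}$ or $0$, according as $m>n$, $m=n$ or $m<n$. Consequently
\begin{equation}\label{e:gram}
a_{k,n}\cdot a_{l,m}=\delta_{kl}.
\end{equation}
Set
\[
\Sigma:=\{(a_{k,n},e_k)\mid k\in\NN,\ n\in I_k\},\qquad\Lambda:=\Sigma^\vdash\subseteq E\times E^*\times\ell^2.
\]
By \eqref{e:gram}, $\Sigma\subseteq\Lambda$, and so $\Lambda^\vdash\subseteq\Sigma^\vdash=\Lambda$. It remains to show that every $(y,y^*,h)\in\Lambda$ satisfies $h\in\ell^1$ and $Q(y,y^*,h)=0$.

Put $\sigma_{k,n}:=\scal{s_{k,n}}{y^*}$ for $n\in I\cup\{0\}$. Orthogonality to $\Sigma$ means that
\begin{equation}\label{e:rec}
\scal{y}{f_{k,n}}=h_k-\half(\sigma_{k,n}+\sigma_{k,n^-}),\quad\forall k\in\NN,\ \forall n\in I_k.
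\end{equation}
Fix $k$ and let $n\to\infty$ in $I$. The left side tends to $0$ by Lemma~\ref{l:array}(iv), and $\sigma_{k,n}$ converges by the choice of $I$. Hence $\sigma_{k,n}\to h_k$. Since $|\sigma_{k,n}|\leq2^{-k}\|y^*\|$, we obtain $|h_k|\leq2^{-k}\|y^*\|$. Thus $h\in\ell^1$.

By \eqref{e:expand} and \eqref{e:rec}, for $N\in I$,
\begin{align*}
\scal{P_Ny}{y^*}
&=\sum_{k=1}^N\ \sum_{n\in I_k,\,n\leq N}\big(h_k-\half(\sigma_{k,n}+\sigma_{k,n^-})\big)(\sigma_{k,n}-\sigma_{k,n^-})\\
&=\sum_{k=1}^N\big(h_k\sigma_{k,N}-\half\sigma_{k,N}^2\big).
\end{align*}
The $k$th term has modulus at most $\tfrac32\,4^{-k}\|y^*\|^2$, and it tends to $\half h_k^2$ as $N\to\infty$ in $I$. Dominated convergence gives $\scal{y}{y^*}=\half\|h\|^2$, as required.

\emph{Case 2}: $X$ has a closed subspace $X_1$ isomorphic to $\ell^1$.

The space $c_0$ is not quasi-reflexive, and it contains no copy of $\ell^1$ because its dual is separable. Case~1 provides a closed subspace $E\subseteq c_0$ and a subspace $\Lambda$ with the required properties. By Fact~\ref{f:bm} there is a bounded linear surjection $\pi\colon X_1\to c_0$. Take $Y_0:=\pi^{-1}(E)$ and the map $\pi|_{Y_0}$.
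\end{proof}

The next lemma produces enlargeable operators which the adjoint criterion does not detect.

\begin{lemma}\label{l:perturb}
Let $B\colon X\To X^*$ be a non-enlargeable linear relation with $(\gra B)^\vdash=\{0\}$. Let $K$ be a bounded linear map from $X$ onto a dense subspace of a Hilbert space $H_1$, and put $C:=B+\half K^*K$. Then $C$ is maximally monotone, $(\gra C)^\vdash=\{0\}$, $\enl C=\dim H_1$, and
\begin{equation}\label{e:Ceps}
\gra C_\ve=\gra C+\{(0,K^*k)\mid k\in H_1,\ \|k\|^2\leq2\ve\},\quad\forall\ve\geq0.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{t:char}, $B$ has a Lagrangian lift $\Lambda=\gra J\subseteq Z\times H$. By \eqref{e:ker}, $J$ is injective and $B0=\{0\}$. In $Z\times(H\times H_1)$, the orthogonal of $\Lambda\times\{0\}$ is $\Lambda\times H_1$. Apply Lemma~\ref{l:shear} with $Sx:=(0,Kx)$, so that
\begin{equation}\label{e:V}
V_S(x,x^*,h,k)=\big(x,\ x^*+\half K^*Kx+K^*k,\ h,\ k+Kx\big).
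\end{equation}
Then $\Gamma:=V_S(\Lambda\times\{0\})$ is a lift of $C$. Its orthogonal $\Gamma^\vdash$ consists of the vectors \eqref{e:V} with $(x,x^*,h)\in\Lambda$ and $k\in H_1$, and $Q$ takes the value $-\half\|k\|^2$ at such a vector. Now \eqref{e:Ceps} follows from \eqref{e:enl}, and the case $\ve=0$ gives maximality. Since $C0=\{0\}$ and $K^*$ is injective, \eqref{e:Ceps} also gives $\enl C=\dim H_1$.

Finally, suppose that a vector \eqref{e:V} of $\Gamma^\vdash$ has its last two coordinates equal to zero. Then $(x,x^*)\in\ker J=\{0\}$, and so $k=0$. By \eqref{e:slice}, $(\gra C)^\vdash=\{0\}$.
\end{proof}

\begin{theorem}\label{t:neg}
Suppose that $X$ is not quasi-reflexive. Then $X$ has an infinite-dimensional separable closed subspace $Y$, equal to $X$ if $X$ is separable, with the following property. For every $n\in\{0,1,\dots,\infty\}$ there is a maximally monotone linear relation $A\colon X\To X^*$ such that:
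\begin{enumerate}
\item $\gra(-A^*)\cap(X\times X^*)=\{0\}\times Y^\perp\subseteq\gra A$;
\item $\enl A=n$, so that $A$ is non-enlargeable if and only if $n=0$;
\item $\gra A$ is a proper \wws\ dense subspace of $Y\times X^*$;
\item $A$ is strictly monotone, and $\dom A$ is dense in $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y_0$ be as in Proposition~\ref{p:l1}. Put $Y:=X$ if $X$ is separable, and $Y:=Y_0$ otherwise. By Proposition~\ref{p:l1} and Lemma~\ref{l:transfer}, applied in the space $Y$, there is a Lagrangian subspace $\Lambda$ of $Y\times Y^*\times\ell^2$ which is contained in $Y\times Y^*\times\ell^1$.

Choose unit vectors $g_1,g_2,\dots$ in $\ell^2\setminus\ell^1$ with pairwise disjoint supports, and let $L$ be their closed span. A nonzero element of $L$ is a nonzero multiple of some $g_i$ on the support of $g_i$. Therefore
\begin{equation}\label{e:L}
L\cap\ell^1=\{0\}.
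\end{equation}
Let $(u_i)$ be dense in the unit ball of $Y$, and let $(u_i^*)$ be a sequence in the unit ball of $Y^*$ which separates the points of $Y$. Define $R\colon\ell^2\to Y$ and $S\colon Y\to\ell^2$ by
\[
Rh:=\sum_i2^{-i}\ip{h}{g_{2i}}\,u_i,\qquad Sy:=\sum_i2^{-i}\scal{y}{u_i^*}\,g_{2i-1}.
\]
Then $R^*y^*=\sum_i2^{-i}\scal{u_i}{y^*}g_{2i}$. So $R^*$ and $S$ are injective, and their ranges are mutually orthogonal subspaces of $L$.

By Lemma~\ref{l:shear}, $\Lambda':=V_SU_R\Lambda$ is Lagrangian. By Theorem~\ref{t:char}, it is a lift of a non-enlargeable linear relation $B\colon Y\To Y^*$. We claim that
\begin{equation}\label{e:trivial}
(\gra B)^\vdash=\{0\}.
\end{equation}
In view of \eqref{e:slice}, we must show that an element of $\Lambda'$ whose last coordinate is zero must itself be zero. Let $(y,y^*,h)\in\Lambda$ and put $y':=y+R(h+\half R^*y^*)$. The last coordinate of $V_SU_R(y,y^*,h)$ is
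\[
h+R^*y^*+Sy'.
\]
Suppose that it vanishes. Since $h\in\ell^1$, \eqref{e:L} gives $h=0$ and $R^*y^*+Sy'=0$. Hence $y^*=0$ and $y'=0$, and then $y=0$. This proves \eqref{e:trivial}.

The space $\overline{\ran S}$ is infinite-dimensional. Let $H_1$ be a closed subspace of it of dimension $n$, and let $K$ be $S$ followed by the orthogonal projection onto $H_1$. Then $\ran K$ is dense in $H_1$. By Lemma~\ref{l:perturb}, $C:=B+\half K^*K$ is maximally monotone on $Y$, with $(\gra C)^\vdash=\{0\}$ and $\enl C=n$. Define
\[
\gra A:=\{(x,x^*)\in Y\times X^*\mid(x,x^*|_Y)\in\gra C\}.
\]
Lemma~\ref{l:transfer}, with $\pi$ the identity of $Y$, shows that $A$ is maximally monotone and satisfies (i) and (ii).

By (i), the \wws\ closure of $\gra A$ is $(\{0\}\times Y^\perp)^\vdash=Y\times X^*$. This set is not monotone, so (iii) holds. It follows that the subspace $\dom A$ is weakly dense, and hence norm dense, in $Y$. Finally, \eqref{e:ker} shows that $q>0$ on $\gra C\setminus\{0\}$, so $A$ is strictly monotone.
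\end{proof}

Combining the two halves, we obtain our main result.

\begin{theorem}[Main result]\label{t:main}
For a real Banach space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ is quasi-reflexive.
\item A maximally monotone linear relation $A\colon X\To X^*$ is non-enlargeable if and only if $\gra(-A^*)\cap(X\times X^*)\subseteq\gra A$.
\item $\defi A=\enl A$ for every monotone linear relation $A\colon X\To X^*$ with norm closed graph.
\item Every non-enlargeable operator on $X$ has \wws\ closed graph.
\item The graph of every non-enlargeable operator on $X$ has the form $z_0+N^\vdash$, where $z_0\in Z$ and $N$ is a skew subspace of $Z$.
\item The domain of every strictly monotone non-enlargeable operator on $X$ is a singleton.
\end{enumerate}
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(iii)'': The space $X+\dom A^*$ is closed, so Theorem~\ref{t:pos}(ii) applies.

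``(iii)$\Rightarrow$(ii)'': Maximally monotone operators have norm closed graphs.

``(ii)$\Rightarrow$(i)'': Use Theorem~\ref{t:neg} with $n=1$.

``(i)$\Rightarrow$(iv)'': This is part of Corollary~\ref{c:qr}.

``(iv)$\Rightarrow$(v)'': Let $A$ be non-enlargeable and let $z_0\in\gra A$. Then $G:=\gra A-z_0$ is a subspace by Theorem~\ref{t:char}, and $N:=G^\vdash\subseteq G$. Thus $N$ is skew, and $N^\vdash=G$ by (iv).

``(v)$\Rightarrow$(vi)'': Let $A$ be strictly monotone with $\gra A=z_0+N^\vdash$. Since $q$ vanishes on $N\subseteq N^\vdash$, strict monotonicity gives $N\subseteq\{0\}\times X^*$. Hence $N^\vdash\supseteq\{0\}\times X^*$. The latter set is maximally monotone, so equality holds.

``(vi)$\Rightarrow$(i)'': Use Theorem~\ref{t:neg} with $n=0$.
\end{proof}

\subsection{Limiting examples and remarks}

\begin{remark}
Outside quasi-reflexive spaces, the hypothesis of \cite[Theorem~4.1]{BBY} cannot be weakened to closedness under \wws\ limits of bounded nets, or of sequences. Indeed, every maximally monotone linear relation has this weaker property, including those of Theorem~\ref{t:neg}.

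To see this, let $\Lambda=\gra J$ be a lift of such a relation $A$, and let $(a_\alpha)$ be a bounded net in $\gra A$ with \wws\ limit $z$. By \eqref{e:ker} we may assume that $Ja_\alpha$ converges weakly to some $h$. Passing to the limit in $\Lambda\subseteq\Lambda^\vdash$ gives $(z,h)\in\Lambda^\vdash$. A second passage to the limit, in $[(z,h),(a_\alpha,Ja_\alpha)]=0$, gives $Q(z,h)=0$. By \eqref{e:enl}, $z\in\gra A_0=\gra A$.
\end{remark}

We end with an explicit example, which shows that the closedness hypothesis cannot be replaced by Gossez's type (D) either. The following fact is all that we need to know about this class.

\begin{fact}\label{f:D}
\emph{(See \cite[Theorem~3.1]{BBWY1}.)}
A maximally monotone linear relation $A$ is of type (D) if and only if $A^*$ is monotone.
\end{fact}

\begin{example}\label{ex:c0}
Let $X=c_0$, and let $(r_j)$ enumerate the rationals of $(0,1)$ without repetition. Define $T\colon\ell^1\to c_0$ by
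\[
(Tx^*)_i:=\half r_ix_i^*+\sum_{j>i}\min\{r_i,r_j\}\,x_j^*.
\]
Let $\gra B:=\{(Tx^*,x^*)\mid x^*\in\ell^1\}$ and $Cx:=Bx+\half x_1e_1$. Then $B$ and $C$ are maximally monotone linear relations of type (D), and
\[
\gra(-B^*)\cap(c_0\times\ell^1)=\gra(-C^*)\cap(c_0\times\ell^1)=\{0\}.
\]
The relation $B$ is non-enlargeable, whereas
\[
C_\ve x=Cx+\big[-\sqrt{2\ve},\sqrt{2\ve}\,\big]e_1,\quad\forall x\in c_0,\ \forall\ve\geq0.
\]
\end{example}

\begin{proof}
Since $|(Tx^*)_i|\leq\sum_{j\geq i}|x_j^*|$, the operator $T$ takes its values in $c_0$. Let $v_j\in H:=L^2[0,1]$ be the characteristic function of $[0,r_j]$, and put $\Phi x^*:=\sum_jx_j^*v_j$. From $\ip{v_i}{v_j}=\min\{r_i,r_j\}$ we obtain
\begin{equation}\label{e:T}
\scal{Tx^*}{y^*}+\scal{Ty^*}{x^*}=\ip{\Phi x^*}{\Phi y^*},\quad\forall x^*,y^*\in\ell^1.
\end{equation}
So $\Lambda:=\{(Tx^*,x^*,\Phi x^*)\mid x^*\in\ell^1\}$ is a lift of $B$.

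Let $(x,x^*,h)\in\Lambda^\vdash$. Orthogonality to $(Te_j,e_j,v_j)$, together with \eqref{e:T}, gives
\[
x_j-(Tx^*)_j=\int_0^{r_j}(h-\Phi x^*)(t)\,dt,\quad\forall j\in\NN.
\]
The left side tends to zero, and every point of $[0,1]$ is a cluster point of $(r_j)$. Hence the continuous function $r\mapsto\int_0^r(h-\Phi x^*)$ vanishes identically. Thus $h=\Phi x^*$ and $x=Tx^*$. So $\Lambda$ is Lagrangian, and $B$ is non-enlargeable by Theorem~\ref{t:char}.

The element $\Phi x^*$ is represented by the left-continuous function $t\mapsto\sum_{r_j\geq t}x_j^*$, which drops by $x_j^*$ at $r_j$. Therefore $\Phi$ is injective, and $(\gra B)^\vdash=\{0\}$ by \eqref{e:slice}. Lemma~\ref{l:perturb}, with $Kx:=x_1$, now gives all the assertions about $C$ except type (D).

If $(x^{**},x^*)\in\gra B^*$, then testing against $(Tx^*,x^*)$ gives
\[
\scal{x^*}{x^{**}}=\scal{Tx^*}{x^*}\geq0.
\]
If $(x^{**},x^*)\in\gra C^*$, then $(x^{**},x^*-\half x_1^{**}e_1)\in\gra B^*$, and so $\scal{x^*}{x^{**}}\geq\half(x_1^{**})^2\geq0$. Both adjoints are monotone, and Fact~\ref{f:D} applies.
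\end{proof}

We do not know whether the operators of Theorem~\ref{t:neg} can be chosen of type (D) in every non-quasi-reflexive space.

\begin{thebibliography}{99}\small

\bibitem{AK} F.~Albiac and N.~J. Kalton, \emph{Topics in Banach Space Theory}, Springer, 2006.

\bibitem{AD} S.~Armeniakos and A.~Daniilidis, ``Characterizing maximal monotone operators with unique representation'', arXiv:2510.09368.

\bibitem{BBWY1} H.~H. Bauschke, J.~M. Borwein, X.~Wang and L.~Yao, ``For maximally monotone linear relations, dense type, negative-infimum type, and Fitzpatrick--Phelps type all coincide with monotonicity of the adjoint'', arXiv:1103.6239.

\bibitem{BBWY2} H.~H. Bauschke, J.~M. Borwein, X.~Wang and L.~Yao, ``Construction of pathological maximally monotone operators on non-reflexive Banach spaces'', arXiv:1108.1463.

\bibitem{BWY} H.~H. Bauschke, X.~Wang and L.~Yao, ``Monotone linear relations: maximality and Fitzpatrick functions'', \emph{J. Convex Anal.} 16 (2009), 673--686.

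\bibitem{BBY} J.~M. Borwein, R.~Burachik and L.~Yao, ``Monotone operators without enlargements'', arXiv:1110.3102.

\bibitem{BS} O.~Bueno and B.~F. Svaiter, ``A non-type (D) operator in $c_0$'', arXiv:1103.2349.

\bibitem{BI} R.~S. Burachik and A.~N. Iusem, ``On non-enlargeable and fully enlargeable monotone operators'', \emph{J. Convex Anal.} 13 (2006), 603--622.

\bibitem{BIbook} R.~S. Burachik and A.~N. Iusem, \emph{Set-Valued Mappings and Enlargements of Monotone Operators}, Springer, 2008.

\bibitem{DJ} W.~J. Davis and W.~B. Johnson, ``Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces'', \emph{Israel J. Math.} 14 (1973), 353--367.

\bibitem{Fitz} S.~Fitzpatrick, ``Representing monotone operators by convex functions'', \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{JRZ} W.~B. Johnson, H.~P. Rosenthal and M.~Zippin, ``On bases, finite dimensional decompositions and weaker structures in Banach spaces'', \emph{Israel J. Math.} 9 (1971), 488--506.

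\bibitem{LR} J.~Lindenstrauss and H.~P. Rosenthal, ``The $\mathcal L_p$ spaces'', \emph{Israel J. Math.} 7 (1969), 325--349.

\bibitem{MAS} M.~Marques Alves and B.~F. Svaiter, ``Maximal monotone operators with a unique extension to the bidual'', arXiv:0805.4604.

\bibitem{PS} R.~R. Phelps and S.~Simons, ``Unbounded linear monotone operators on nonreflexive Banach spaces'', \emph{J. Convex Anal.} 5 (1998), 303--328.

\bibitem{Ros} H.~P. Rosenthal, ``A characterization of Banach spaces containing $\ell^1$'', \emph{Proc. Nat. Acad. Sci. USA} 71 (1974), 2411--2413.

\bibitem{SM} A.~van der Schaft and V.~Mehrmann, ``Linear port-Hamiltonian DAE systems revisited'', arXiv:2211.06676.

\bibitem{Sv} B.~F. Svaiter, ``Non-enlargeable operators and self-cancelling operators'', arXiv:0807.1090.

\bibitem{VZ} M.~D. Voisei and C.~Z\u{a}linescu, ``Linear monotone subspaces of locally convex spaces'', arXiv:0809.5287.

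\bibitem{Yang} W.~Yang, ``Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification'', arXiv:2609.10487.

\end{thebibliography}

\end{document}
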